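\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newproof{proof}{Proof}
\newproof{poc}{Proof of Theorem~\ref{thm:converse}}
\newproof{poo}{Proof of Theorem~\ref{thm:obstruction}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bO}{\overline\Omega}
\newcommand{\pO}{\partial\Omega}
\allowdisplaybreaks

\begin{document}
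\begin{frontmatter}

\title{Coercive Lyapunov functionals of integral type for input-to-state stability of parabolic systems with Dirichlet inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when input-to-state stability (ISS) of a parabolic system with Dirichlet boundary inputs can be certified by a coercive Lyapunov function of the form $\int_\Omega F(z,x(z))\,dz$. The domain is smooth and bounded, the principal part is strongly elliptic with constant coefficients, and the state space is $L^q$, $1<q<\infty$.
For the one-dimensional heat equation on $L^2$ we give such a function in closed form. We then prove a converse theorem: every ISS scalar or cooperative reaction--diffusion system whose nonlinearity is smooth, one-sided Lipschitz and dissipative at infinity has such a function, with a smooth convex density and an exponential dissipation inequality.

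We also prove an obstruction. If a system with a globally Lipschitz nonlinearity has a Lyapunov function of this form that is Lipschitz on bounded sets, then its principal part splits into scalar operators. Adding a lower-order term to the functional does not change this. For linear ISS systems on $L^2$, with such a term allowed, the splitting is necessary and sufficient.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Input-to-state stability (ISS) requires the state of a control system to be bounded by a decaying function of the initial state plus a function of the size of the input \cite{Son89}. It has become a standard notion of robustness for partial differential equations (PDEs) \cite{KK19,MP20}. For parabolic equations, the most difficult inputs are those that enter through a Dirichlet boundary condition. They are the subject of this paper.

\textbf{Lyapunov methods.}
In applications to PDEs, a Lyapunov function is usually an integral
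\begin{equation}\label{eq:VF}
V_F(x)=\int_\Omega F(z,x(z))\,dz,
\end{equation}
possibly with a lower-order correction. Its decay is checked by integration by parts, without knowledge of the solutions. With a Dirichlet input, this computation leaves a boundary term containing the normal derivative of the state. A weight that vanishes on the boundary removes the term, as in the weighted estimates of \cite{KK17}, but a norm with such a weight is not coercive.

Whether the heat equation with a Dirichlet input has any coercive ISS Lyapunov function was posed as an open problem in \cite{MP20}. ISS of such equations was proved by other means, such as admissibility theory \cite{JNPS18} and monotonicity \cite{MKK19}. Two substitutes for the classical notion were also developed: non-coercive Lyapunov functions \cite{JMPW20}, and functionals that depend on the input as well as on the state \cite{ZZ26}.

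\textbf{Converse ISS Lyapunov theory.}
ISS implies the existence of a coercive ISS Lyapunov function for ordinary differential equations \cite{SW95} and for semilinear equations with distributed inputs \cite{MW18}. For linear analytic systems, coercive quadratic functions were constructed in \cite{MS26} under admissibility conditions that Dirichlet inputs do not satisfy.

Bachmann and Mironchenko \cite{BM26} recently settled the existence question for linear systems. Using \cite{APS26}, they showed that every linear ISS system with an $\infty$-admissible input operator has a coercive ISS Lyapunov function that is Lipschitz on bounded sets. Their function is a series of suprema over trajectories. They note that it is not explicit, and they ask for Lyapunov functions generated by forms more general than bilinear ones and for converse theorems for nonlinear boundary control systems. In particular, their result does not tell whether Dirichlet inputs can be treated with functionals of the form \eqref{eq:VF}.

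\textbf{Contribution.}
\emph{We show that functionals of the form \eqref{eq:VF} do work for Dirichlet inputs, and we identify the principal parts for which they work.} The setting, fixed in Section~\ref{sec:systems}, is a smooth bounded domain, a strongly elliptic principal part with constant coefficients, and the state space $L^q$ with $1<q<\infty$.

Section~\ref{sec:converse} begins with the heat equation $x_t=x_{zz}$, $x(t,0)=u(t)$, $x(t,1)=0$. The functional
\begin{equation}\label{eq:heatV}
V(x)=\int_0^1\frac{x(z)^6\sin z}{1+x(z)^4\tan z}\,dz
\end{equation}
is coercive on $L^2(0,1)$ and satisfies $\dot V\le -V+u^6$. Its weight vanishes at the boundary, but only in a layer whose width shrinks as the amplitude $|x(z)|$ grows.

We develop this idea into a converse theorem (Theorem~\ref{thm:converse}). \emph{A scalar or cooperative reaction--diffusion system with a smooth, one-sided Lipschitz nonlinearity that is dissipative at infinity is ISS if and only if it has a coercive ISS Lyapunov function of the form \eqref{eq:VF}.} The density can be taken smooth and convex in the state, with $\dot V\le-\kappa V+\int_{\pO}|u|^p$ for any prescribed $p>2q$.

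Section~\ref{sec:obstruction} establishes the limit of the method (Theorem~\ref{thm:obstruction}). \emph{If a system with a globally Lipschitz nonlinearity has a coercive ISS Lyapunov function that is an integral functional, Lipschitz on bounded sets, plus a lower-order term, then its principal part decouples into scalar operators.} Here the density need only be measurable in $z$ and continuous in the state. The theorem applies to the complex Ginzburg--Landau and Lam\'e operators, however weak their coupling.

In Section~\ref{sec:linear} we show that decoupling is also sufficient for every linear ISS system on $L^2$, with no cooperativity assumption. For the remaining linear ISS systems on $L^2$ we give an explicit nonlocal Lyapunov function, built from forms of degrees $2$ and $6$.

\textbf{Notation:}
The classes $\Kinf$ and $\mathcal{KL}$ are as in \cite{MP20}. Inequalities between vectors and the positive part $s_+$ are understood componentwise, and $\one=(1,\dots,1)$. We write $B_k$ for the ball of radius $k$ in $\R^m$. Subscripts $s,z,r,\tau$ on functions denote partial derivatives. The positive constants $c,C$ may change from line to line.

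\section{Parabolic systems with Dirichlet inputs}\label{sec:systems}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with $C^\infty$ boundary. Let $\nu$ be the inner unit normal and $d(z)$ the distance from $z$ to $\pO$. For real $m\times m$ matrices $A_{ij}=A_{ji}$ put
\[
\A x=\sum_{i,j=1}^nA_{ij}\partial_i\partial_jx,\qquad a(\xi)=\sum_{i,j=1}^nA_{ij}\xi_i\xi_j,\qquad N(\zeta)=a(\nu(\zeta)),\quad\zeta\in\pO .
\]
We assume strong ellipticity: $a(\xi)v\cdot v>0$ for $\xi\neq0$, $v\ne0$. Given $f\in C^\infty(\bO\times\R^m,\R^m)$ with $f(z,0)=0$, we consider
\[
\Sigma_f:\qquad \partial_tx=\A x+f(z,x)\ \text{ in }\Omega,\qquad x=u\ \text{ on }\pO .
\]
The state space is $X=L^q(\Omega,\R^m)$ with $1<q<\infty$. The inputs belong to $\U=L^\infty(\R_+,U)$, where $U=L^\infty(\pO,\R^m)$.

We use the following classical facts \cite{DHP03,EZ98}. The restriction $A$ of $\A$ to $W^{2,q}\cap W_0^{1,q}$ generates an exponentially stable analytic semigroup $T$, which is contractive if $q=2$. For $0<t\le1$, the $z$-gradient of its kernel is bounded by $Ct^{-(n+1)/2}e^{-c|z-y|^2/t}$. Hence, for constant functions $v\in\R^m$,
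\begin{equation}\label{eq:gauss}
|(T(t)v)(z)|\le C_0\,|v|\,d(z)/\sqrt t,\qquad 0<t\le1 .
\end{equation}
For smooth $x,\psi$ with $\psi|_{\pO}=0$, Green's formula reads
\begin{equation}\label{eq:green}
\int_\Omega\A x\cdot\psi\,dz=\int_\Omega x\cdot\A^*\psi\,dz+\int_{\pO}Nx\cdot\partial_\nu\psi\,dS .
\end{equation}
The input operator is therefore given by $\langle Bv,\psi\rangle=\int_{\pO}Nv\cdot\partial_\nu\psi\,dS$ for $\psi\in D(A^*)$. With $q'=q/(q-1)$, the trace inequality $\|\nabla\psi\|_{L^{q'}(\pO)}\le C\|\psi\|_{W^{2,q'}}^{1/q'}\|\psi\|_{W^{1,q'}}^{1/q}$ and analyticity give
\begin{equation}\label{eq:kernel}
\|T(t)Bv\|_X\le Ct^{-1+1/(2q)}e^{-ct}\|v\|_{L^q(\pO)} .
\end{equation}
If $f$ is globally Lipschitz in $s$, the equation
\[
\phi(t,x,u)=T(t)x+\int_0^tT(t-\tau)\big(Bu(\tau)+f(\cdot,\phi(\tau,x,u))\big)\,d\tau
\]
thus defines a forward complete flow $\phi$ with continuous trajectories. We write $\phi_0$ for the flow of $\Sigma_0$. We also treat the following class, in which $f$ may grow faster than linearly.

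\begin{assumption}\label{as:coop}
The operator $\A=\operatorname{diag}(\A_1,\dots,\A_m)$ is diagonal, and:
\begin{enumerate}
\item (Cooperativity and one-sided Lipschitz bound.) There is $L>0$ such that $\partial f_i/\partial s_j\le L$ for all $i,j$, and $\partial f_i/\partial s_j\ge0$ for $i\ne j$.
\item (Dissipativity at infinity.) There are $c_0\ge0$ and a smooth matrix function $K$ on $\bO$ with nonnegative off-diagonal entries such that $A+K$ generates an exponentially stable semigroup and
\[
\pm f(z,\pm s)\le K(z)s+c_0\one\qquad\text{for all } z\in\bO,\ s\ge0 .
\]
\end{enumerate}
\end{assumption}

This covers all exponentially stable linear cooperative systems. For $m=1$ cooperativity is void, and the assumption holds, for example, for every polynomial $f(s)$ of odd degree with negative leading coefficient and $f(0)=0$.

Under Assumption~\ref{as:coop} the comparison principle holds \cite[Ch.~7]{Smi95}. If $|x|,|u|\le r$, then $\pm re^{mLt}\one$ are super- and subsolutions. On each finite time interval we may therefore cut off $f$ for large arguments, and we obtain a global solution. For two bounded initial states and a common input, comparison gives the componentwise bound $|\phi(t,x,u)-\phi(t,y,u)|\le e^{t(A+L\one\one^\top)}|x-y|$. We use it to extend $\phi$ by continuity to all $x\in X$.

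\begin{definition}
The system $\Sigma_f$ is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\Kinf$ such that $\|\phi(t,x,u)\|_X\le\beta(\|x\|_X,t)+\gamma(\|u\|_\U)$ for all $t\ge0$, $x\in X$, $u\in\U$.
\end{definition}

\begin{definition}
A continuous $V\colon X\to\R_+$ is \emph{coercive} if $\alpha_1(\|x\|_X)\le V(x)\le\alpha_2(\|x\|_X)$ for some $\alpha_1,\alpha_2\in\Kinf$. It is a \emph{coercive ISS Lyapunov function} if, in addition, there are $\chi\in\Kinf$ and a continuous positive definite $\alpha_3$ such that
\[
V(x)\ge\chi(\|u\|_\U)\implies\dot V_u(x):=\limsup_{t\searrow0}\tfrac1t\big(V(\phi(t,x,u))-V(x)\big)\le-\alpha_3(V(x)).
\]
\end{definition}

\begin{definition}
A \emph{density} is a function $F\colon\Omega\times\R^m\to\R$ that is measurable in $z$, continuous in $s$, and satisfies $|F(z,s)|\le k(z)+C|s|^q$ with $k\in L^1(\Omega)$. The map $V_F$ in \eqref{eq:VF} is then called an \emph{integral functional}.
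\end{definition}

We call $(x,u)$ \emph{smooth data} if $x\in C_c^\infty(\Omega,\R^m)$ and $u$ is smooth on $\R_+\times\pO$ and vanishes near $t=0$. Such data satisfy all compatibility conditions. If $f$ is linear or satisfies Assumption~\ref{as:coop}, the corresponding solution is smooth on $\R_+\times\bO$.

\begin{lemma}\label{lem:approx}
Let $f$ be linear in $s$ or satisfy Assumption~\ref{as:coop}. Let $V$ be continuous and coercive, $\kappa>0$ and $\sigma\in\Kinf$. If
\begin{equation}\label{eq:diss}
V(\phi(t,x,u))\le e^{-\kappa t}V(x)+\int_0^te^{-\kappa(t-\tau)}\int_{\pO}\sigma(|u(\tau)|)\,dS\,d\tau,\qquad t\ge0,
\end{equation}
holds for smooth data, then it holds for all $x\in X$ and $u\in\U$. Moreover, $V$ is a coercive ISS Lyapunov function and $\Sigma_f$ is ISS.
\end{lemma}

\begin{proof}
Let $x\in C_c^\infty$. Every $u\in\U$ is the a.e.\ limit on $\R_+\times\pO$ of uniformly bounded smooth inputs vanishing near $t=0$. On a finite time interval we may regard $f$ as globally Lipschitz. By \eqref{eq:kernel}, dominated convergence and Gronwall's lemma, the solutions converge in $X$. So \eqref{eq:diss} holds for $(x,u)$, and then for all $x\in X$ by density. It implies the ISS estimate and $\dot V_u(x)\le-\kappa V(x)+|\pO|\,\sigma(\|u\|_\U)$. \qed
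\end{proof}

\section{Converse ISS Lyapunov theorem with integral functionals}\label{sec:converse}

The constructions in this section use the function
\[
\Pi(y_1,y_2)=\frac{y_1y_2}{y_1+y_2},\qquad y_1>0,\ y_2\ge0 .
\]
It is concave, nondecreasing in both arguments and homogeneous of degree one. It lies between $\frac12\min\{y_1,y_2\}$ and $\min\{y_1,y_2\}$.

\subsection{The heat equation}

\begin{proposition}\label{prop:heat}
For $x_t=x_{zz}$, $x(t,0)=u(t)$, $x(t,1)=0$ on $X=L^2(0,1)$, the functional \eqref{eq:heatV} satisfies
\begin{gather*}
V(x)\le\|x\|_X^2\le4V(x)+(16V(x))^{1/3},\\
V(\phi(t,x,u))\le e^{-t}V(x)+\int_0^te^{-(t-\tau)}u(\tau)^6\,d\tau .
\end{gather*}
\end{proposition}

\begin{proof}
For $s\neq0$ the density is $F(z,s)=\Pi(s^2\cos z,s^6\sin z)$. Hence $\frac14\min\{s^2,zs^6\}\le F\le s^2$. Let $E$ be the set where $zx^6<x^2$. The integral of $x^2$ over the complement of $E$ is at most $4V(x)$. By H\"older's inequality,
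\[
\int_Ex^2\,dz\le\Big(\int_Ezx^6\,dz\Big)^{1/3}\Big(\int_0^1z^{-1/2}\,dz\Big)^{2/3}\le(16V(x))^{1/3}.
\]

Both $\cos z$ and $\sin z$ solve $y''=-y$, so concavity and homogeneity of $\Pi$ give $F_{zz}\le-F$. With $j=(1+s^4\tan z)^{-1}$ we compute
\[
F_{ss}=(1-j)(2-4j+32j^2)\cos z\ge0 .
\]
Furthermore, $F_s(0,s)=F_s(1,0)=F_z(1,0)=0$ and $F_z(0,s)=s^6$. For a smooth solution, integrate by parts and use $F_{sz}x_z=\frac{d}{dz}[F_z(z,x(z))]-F_{zz}$ to get
\[
\dot V=\int_0^1F_sx_{zz}\,dz=-\int_0^1F_{ss}x_z^2\,dz+\int_0^1F_{zz}\,dz+u^6\le-V+u^6 .
\]
The approximation argument of Lemma~\ref{lem:approx} finishes the proof. \qed
\end{proof}

\subsection{Nonlinear reaction--diffusion systems}

\begin{theorem}[ISS Lyapunov characterization]\label{thm:converse}
Let Assumption~\ref{as:coop} hold, and let $1<q<\infty$ and $p>2q$. The following statements are equivalent.
\begin{enumerate}
\item\label{it:ISS} $\Sigma_f$ is ISS.
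\item\label{it:unique} The only $x\in C^\infty(\bO,\R^m)$ with $\A x+f(z,x)=0$ and $x|_{\pO}=0$ is $x=0$.
\item\label{it:LF} There are $\kappa>0$ and $F\in C^\infty(\bO\times\R^m)$, convex in $s$ and with $0\le F\le C|s|^q$, such that $V_F$ is coercive and, for all $x\in C^\infty(\bO,\R^m)$,
\begin{equation}\label{eq:energy}
\int_\Omega F_s(z,x)\cdot\big(\A x+f(z,x)\big)\,dz\le-\kappa V_F(x)+\int_{\pO}|x|^p\,dS .
\end{equation}
\end{enumerate}
In this case $V_F$ is a coercive ISS Lyapunov function, is Lipschitz on bounded sets, and satisfies \eqref{eq:diss} with $\sigma(r)=r^p$.
\end{theorem}

No assumption is made on the linearization at zero, so solutions may decay much more slowly than exponentially.

The density will be a superposition of elementary ones. Let $w,\psi\in C^\infty(\bO,\R^m)$ with $\psi\ge0$ and $\psi|_{\pO}=0$. For fixed $\kappa>0$ define
\begin{align*}
E[\psi,w](z,s)&=\psi\cdot(s-w)_+,\\
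Q[\psi,w](z,s)&=(\A\psi+\kappa\psi)\cdot(s-w)_++\sum_i\psi_i1_{\{s_i>w_i\}}\big(\A_iw_i+f_i(z,s)\big).
\end{align*}

\begin{lemma}\label{lem:kato}
Let $\A$ be diagonal. For every $x\in C^\infty(\bO,\R^m)$,
\[
\int_\Omega\Big(\sum_i\psi_i1_{\{x_i>w_i\}}\big(\A_ix_i+f_i(z,x)\big)+\kappa E[\psi,w](z,x)\Big)dz
\le\int_\Omega Q[\psi,w](z,x)\,dz+\int_{\pO}N\partial_\nu\psi\cdot(x-w)_+\,dS .
\]
\end{lemma}

\begin{proof}
Put $y=x_i-w_i$. For smooth convex $j\colon\R\to\R$ we have $j'(y)\A_iy\le\A_i(j(y))$. Multiply by $\psi_i$, integrate, and apply \eqref{eq:green}. Then let $j\to(\cdot)_+$ uniformly, with $j'\to1_{(0,\infty)}$ pointwise and boundedly. Sum over $i$ and add the remaining terms to both sides. \qed
\end{proof}

\begin{poc}
A nonzero equilibrium contradicts ISS, so \ref{it:ISS} implies \ref{it:unique}.

Assume \ref{it:LF}. The functional $V_F$ is convex and bounded on bounded sets, hence Lipschitz on bounded sets. Inequality \eqref{eq:energy} gives \eqref{eq:diss} for smooth data. Lemma~\ref{lem:approx} yields \ref{it:ISS} and the final assertion.

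It remains to show that \ref{it:unique} implies \ref{it:LF}.

\smallskip\noindent
\emph{Step 1: Weights.}
Choose $\kappa>0$ such that, with $\widetilde K=K+2\kappa I$, the semigroup generated by $A+\widetilde K$ is still exponentially stable. Let $g,h,\varphi\in C^\infty(\bO,\R^m)$ solve
\[
(\A+\widetilde K)g=0,\quad(\A+\widetilde K^\top)h=0,\quad(\A+\widetilde K^\top)\varphi=-\one,\qquad g=h=\one,\ \ \varphi=0\ \text{ on }\pO .
\]
These functions are nonnegative, being large-time limits of nonnegative solutions of stable cooperative parabolic problems. Apply the strong maximum principle and Hopf's lemma to each component. This gives $g,h\ge c\one$ and $cd\le\varphi_i\le Cd$.

Put $\gamma=p-q$, so that $\gamma>q$. For $r\ge1$ define $\psi^r$ by $\psi_i^r=\Pi(h_i,r^\gamma\varphi_i)$. Then
\begin{equation}\label{eq:psi}
c\min\{1,r^\gamma d\}\le\psi^r_i\le C\ \text{ in }\Omega,\qquad\partial_\nu\psi^r=r^\gamma\partial_\nu\varphi\ \text{ on }\pO .
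\end{equation}
Let $\Pi^i_1,\Pi^i_2\ge0$ be the partial derivatives of $\Pi$ at $(h_i,r^\gamma\varphi_i)$. By concavity,
\[
\A_i\psi_i^r\le\Pi_1^i\A_ih_i+\Pi_2^ir^\gamma\A_i\varphi_i\le-\sum_j\widetilde K_{ji}\big(\Pi_1^ih_j+\Pi_2^ir^\gamma\varphi_j\big).
\]
By concavity and homogeneity, the last bracket is at least $\psi_j^r$, with equality for $j=i$. Since $\widetilde K_{ji}\ge0$ for $j\ne i$, we obtain
\begin{equation}\label{eq:super}
(\A+\widetilde K^\top)\psi^r\le0 .
\end{equation}

\noindent
\emph{Step 2: Large amplitudes.}
Fix $r_0\ge1$ with $2\kappa r_0g\ge(c_0+1)\one$. Let $r\ge r_0$, $w=rg$ and $y=(s-w)_+$. If $s_i>w_i$, cooperativity gives $f_i(z,s)\le f_i(z,w+y)\le(Kw+Ky)_i+c_0$. Hence $\A_iw_i+f_i(z,s)\le(Ky)_i$. If $s_i\le w_i$, then $(Ky)_i\ge0$. Together with \eqref{eq:super} this shows
\begin{equation}\label{eq:Qlarge}
Q[\psi^r,rg]\le y\cdot(\A+K^\top+\kappa)\psi^r\le-\kappa E[\psi^r,rg].
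\end{equation}

Choose a smooth $\omega_0$ with $0\le\omega_0(r)\le r^{q-2}$ that vanishes for $r\le r_0$ and equals $r^{q-2}$ for $r\ge r_0+1$. Set
\[
F^0(z,s)=\sum_iF_i^0(z,s_i),\qquad F_i^0(z,\sigma)=\int_{r_0}^\infty\omega_0(r)\,\psi_i^r(z)\,(\sigma-rg_i(z))_+\,dr .
\]
The functions $F_i^0$ are smooth and convex in $\sigma$, and $0\le F_i^0\le C\sigma_+^q$. With $r_1=r_0+2$, there is $\eta_0>0$ such that
\begin{align}
\kappa F_i^0(z,\sigma)&\ge\eta_0\varphi_i(z)\sigma&&\text{for }\sigma\ge r_1g_i(z),\label{eq:lower1}\\
\sigma_+^q&\le C\big(F_i^0(z,\sigma)+d(z)^{-q/\gamma}\big)&&\text{for }\sigma\in\R .\label{eq:lower2}
\end{align}
For \eqref{eq:lower1}, integrate over $r\in[r_0+1,r_0+\frac32]$ and use \eqref{eq:psi}. For \eqref{eq:lower2}, we may assume $\sigma\ge3g_i\max\{r_1,d^{-1/\gamma}\}$, since otherwise $\sigma\le Cd^{-1/\gamma}$. Then $\psi_i^r\ge c$ for $r\in[\sigma/(3g_i),\sigma/(2g_i)]$, and this interval contributes at least $c\sigma^q$.

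Multiply the inequality of Lemma~\ref{lem:kato} for $(\psi^r,rg)$ by $\omega_0(r)$ and integrate in $r$. We have $\int\omega_0(r)r^\gamma(\sigma-r)_+\,dr\le C\sigma_+^p$. Thus \eqref{eq:psi} and \eqref{eq:Qlarge} give
\begin{equation}\label{eq:F0}
\int_\Omega\big(F^0_s\cdot(\A x+f)+\kappa F^0\big)\,dz\le-\kappa\int_\Omega F^0\,dz+C\int_{\pO}|x|^p\,dS .
\end{equation}

\noindent
\emph{Step 3: A path of strict supersolutions leading to zero.}
Let $w(t)$ solve
\[
\partial_tw=\A w+f(z,w)+e^{-t}\one,\qquad w|_{\pO}=r_1e^{-t}\one,\qquad w(0)=r_1g .
\]
Since $\A(r_1g)+f(z,r_1g)\le-\one$, comparison gives $0\le w\le r_1g$. The solution is continuous on $\R_+\times\bO$ and smooth for $t>0$. For $\tau>0$, the function $w(\cdot+\tau)$ is a subsolution with smaller data. Hence $w$ is nonincreasing in $t$, and
\begin{equation}\label{eq:strict}
\A w(t)+f(z,w(t))\le-e^{-t}\one .
\end{equation}
Each $w_i(t)$ is positive on $\bO$. Indeed, at an interior zero we would have $\A_iw_i\ge0$ and $f_i(z,w)\ge0$, contrary to \eqref{eq:strict}. By parabolic regularity, $w(t)$ converges in $C^2(\bO)$ as $t\to\infty$ to a smooth equilibrium with zero boundary values. By \ref{it:unique}, the limit is $0$.

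Let $0\le r\le e^{-t}/(2mL)$ and $v=w(t)+r\one$. Then $\A v+f(z,v)\le-\frac12e^{-t}\one$. If $s_i>v_i$, then $f_i(z,s)\le f_i(z,v)+L\sum_j(s_j-v_j)_+$. Also, the components of $\varphi$ are comparable and $\A\varphi\le-\widetilde K^\top\varphi$. So there is $M\ge mL$, independent of $t$ and $r$, with
\begin{equation}\label{eq:Qsmall}
Q[\varphi,v]\le\sum_i\varphi_i1_{\{s_i>v_i\}}\big(M(s_i-v_i)-\tfrac12e^{-t}\big).
\end{equation}

\noindent
\emph{Step 4: Small amplitudes.}
By uniform continuity of $w$ on compact time intervals, we can choose $0=t_0<t_1<\dots\to\infty$ such that $w^k=w(t_k)$ and $\eps_k=e^{-t_k}/(12M)$ satisfy
\[
\eps_{k-1}\le2\eps_k,\qquad w^{k-1}\le w^k+\eps_k\one,\qquad k\ge1 .
\]
For $k\ge1$ let $\omega_k$ be a smooth probability density supported in $(0,\eps_k)$, with distribution function $\theta_k$. Put
\[
F^k=\int\omega_k(r)\,E[\varphi,w^k+r\one]\,dr .
\]
This function is smooth and convex in $s$. By \eqref{eq:Qsmall},
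\[
\int\omega_k(r)\,Q[\varphi,w^k+r\one]\,dr\le\sum_iD_i^k(z,s_i),\qquad
D_i^k(z,\sigma):=M\varphi_i\,\theta_k(\sigma-w_i^k)\,(\sigma-w_i^k-6\eps_k).
\]
Let $\ell_i^k=w_i^k+\eps_k$, so that $\ell_i^k\le\ell_i^{k-1}\le w_i^k+3\eps_k$. Then
\[
D_i^k\le0\ \text{ if }\sigma\le\ell_i^k,\qquad
D_i^k\le-3M\eps_k\varphi_i\ \text{ if }\ell_i^k\le\sigma\le\ell_i^{k-1},\qquad
D_i^k\le M\varphi_i\sigma\ \text{ if }\sigma\ge\ell_i^{k-1}.
\]

Define $Z_i^0=-\kappa F_i^0$ and $Z_i^k=Z_i^{k-1}+c_kD_i^k$. We choose $c_k,\eta_k>0$, $k\geq 1$, inductively so that
\begin{equation}\label{eq:induction}
Z_i^k\le0\ \text{ for all }\sigma,\qquad Z_i^k\le-\eta_k\varphi_i\sigma\ \text{ for }\sigma\ge\ell_i^k .
\end{equation}
For $k=0$ this follows from \eqref{eq:lower1}. Suppose it holds for $k-1$, and take any $c_k\in(0,\eta_{k-1}/(2M)]$. For $\sigma\ge\ell_i^{k-1}$ we get $Z_i^k\le-\frac12\eta_{k-1}\varphi_i\sigma$. On the bounded range $\ell_i^k\le\sigma\le\ell_i^{k-1}$ we get $Z_i^k\le-3M\eps_kc_k\varphi_i$. For smaller $\sigma$ we get $Z_i^k\le0$. So \eqref{eq:induction} holds for $k$ with some $\eta_k>0$.

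The function $F^k$ vanishes near $s=0$ and grows at most linearly. At stage $k$ we may therefore take $c_k$ so small that also
\[
c_kF^k\le2^{-k}|s|^q,\qquad c_kN\partial_\nu\varphi\cdot(s-w^k)_+\le2^{-k}|s|^p\ \text{ on }\pO,\qquad\|c_kF^k\|_{C^k(\bO\times B_k)}\le2^{-k}.
\]
Then $F^+=F^0+\sum_{k\ge1}c_kF^k$ is smooth and convex in $s$, and $0\le F^+\le C|s|^q$. Apply \eqref{eq:F0} and Lemma~\ref{lem:kato} to the $k$th partial sum. The interior integrand on the right-hand side is at most $\sum_iZ_i^k(z,x_i)\le0$. Letting $k\to\infty$ gives
\[
\int_\Omega\big(F^+_s\cdot(\A x+f)+\kappa F^+\big)\,dz\le C\int_{\pO}|x|^p\,dS .
\]
Since $\ell_i^k\to0$, we have $F^+(z,s)>0$ whenever $z\in\Omega$ and $s_+\ne0$.

\smallskip\noindent
\emph{Step 5: Coercivity.}
The nonlinearity $-f(z,-s)$ satisfies the same hypotheses. Let $F^-$ be the density constructed for it, and put $F(z,s)=c\,(F^+(z,s)+F^-(z,-s))$. For small $c>0$, inequality \eqref{eq:energy} holds. By \eqref{eq:lower2},
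\[
|s|^q\le C\big(F(z,s)+d(z)^{-q/\gamma}\big),
\]
and $d^{-q/\gamma}\in L^1(\Omega)$ because $\gamma>q$. Thus $V_F(x)\to\infty$ as $\|x\|_X\to\infty$.

Suppose $V_F(x_j)\to0$. The same inequality shows that $(|x_j|^q)$ is uniformly integrable. Along a subsequence, $F(z,x_j(z))\to0$ a.e. Since $F(z,\cdot)$ is convex and vanishes only at $0$, this forces $x_j\to0$ a.e., and hence in $X$ by Vitali's theorem. Consequently $r\mapsto\inf_{\|x\|_X\ge r}V_F(x)$ is positive for $r>0$, nondecreasing and unbounded. It therefore has a minorant of class $\Kinf$. The upper bound $V_F(x)\le C\|x\|_X^q$ is clear. \qed
\end{poc}

\begin{remark}[Historical remarks]
The functions $(s-w)_+$ are one-sided Kru\v zkov entropies \cite{Kru70}, and Lemma~\ref{lem:kato} is a form of Kato's inequality \cite{Kat72}. In ISS theory, truncation at a level determined by the input underlies the generalized functionals of \cite{ZZ26}. Step~3 is the classical method of supersolutions \cite{Smi95}, and the equivalence of \ref{it:ISS} and \ref{it:unique} is in the spirit of \cite{MKK19}. Sum-separable Lyapunov functions for monotone ordinary differential equations are studied in \cite{DIRR15}. The new ingredient is the level-dependent weight $\psi^r$. It allows all levels to be combined into one coercive functional that does not depend on the input.
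\end{remark}

\section{Obstruction for coupled principal parts}\label{sec:obstruction}

\begin{definition}
The operator $\A$ \emph{decouples} if there is an invertible real matrix $\Theta$ such that $\Theta^{-1}a(\xi)\Theta$ is diagonal for every $\xi\in\R^n$.
\end{definition}

\begin{definition}\label{def:lower}
A map $W\colon X\to\R$ is \emph{of lower order} if it is Lipschitz on bounded sets and for each $R>0$ there is $C_R$ such that
\[
|W(\phi_0(t,x,u))-W(x)|\le C_R(1+\|u\|_\U)\,t
\]
whenever $\|\phi_0(\tau,x,u)\|_X\le R$ for all $\tau\in[0,t]$.
\end{definition}

Informally, the Lie derivative of $W$ contains no derivatives of the state. By \eqref{eq:green}, any smooth function of finitely many moments $\int_\Omega x\cdot\psi_j\,dz$ is of lower order, provided the $\psi_j$ are smooth and vanish on $\pO$. So is the quadratic form given by the Lyapunov equation; see Section~\ref{sec:linear}.

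\begin{theorem}[Necessity of decoupling]\label{thm:obstruction}
Let $1<q<\infty$ and let $f$ be globally Lipschitz in $s$. Suppose that $\Sigma_f$ has a coercive ISS Lyapunov function $V_F+W$, where $V_F$ is an integral functional that is Lipschitz on bounded sets and $W$ is of lower order. Then $\A$ decouples.
\end{theorem}

The proof shows that near the boundary $F$ behaves, on average, like $d(z)G(\zeta,s)$, and that the Hessian of $G$ satisfies two algebraic constraints. If $\A$ does not decouple, these constraints force $G$ to grow at most quadratically in some direction. Short, large inputs in that direction then move the state by more than the functional allows. We begin with the algebraic part.

Let $\mathcal H$ be the set of symmetric matrices $H$ such that $Hv\cdot a(\xi)v\ge0$ for all $v$ and $\xi$. We write $|v|_H^2=Hv\cdot v$.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
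\item\label{it:cone} Every $H\in\mathcal H$ is positive semidefinite, and $|a(\xi)v|_H\le C|\xi|^2|v|_H$ with $C$ independent of $H$.
\item\label{it:b} Suppose that $\A$ does not decouple. Then there are $C>0$ and $b\in C^\infty(\pO,\R^m)$, $b\not\equiv0$, with the following property. Let $\zeta\in\pO$ and $G\in C^\infty(\R^m)$. If, for all $s$, the Hessian $H(s)$ of $G$ belongs to $\mathcal H$ and $H(s)N(\zeta)$ is symmetric, then
\[
|b(\zeta)|^2_{H(s)}\le C\|H(0)\|,\qquad s\in\R^m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:cone} For $\xi\neq0$, the function $t\mapsto|e^{-ta(\xi)}v|_H^2$ is nonincreasing and tends to zero. Hence $H\ge0$, and each $e^{-ta(\xi)}$, $t\ge0$, is a contraction for the seminorm $|\cdot|_H$. The linear span of these matrices is closed, so it contains $a(\xi)$. This gives the bound for fixed $\xi$, uniformly in $H$. Finitely many of the $a(\xi)$ span all the others, so the bound is uniform for $|\xi|=1$.

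\ref{it:b} Let $\mathcal S$ be the span of the matrices $a(\xi)$. Let $\mathcal Z$ consist of those elements of $\mathcal S$ that are diagonalizable over $\R$ and commute with all of $\mathcal S$. Commuting diagonalizable matrices are simultaneously diagonalizable. Hence $\mathcal Z$ is a linear subspace, and $\mathcal Z\ne\mathcal S$ by assumption.

Every unit vector is the inner normal at some boundary point. So the set $\{\zeta:N(\zeta)\notin\mathcal Z\}$ is open and nonempty. Choose $\zeta_0$ in it at which $N$ has the largest number of distinct complex eigenvalues. Near $\zeta_0$ the eigenvalues do not split. Thus the real eigenvalues $\mu_i$ stay real, and they and their spectral projections $P_i$ depend smoothly on $\zeta$. Since $N(\zeta_0)\notin\mathcal Z$, one of the matrices
\begin{equation}\label{eq:three}
I-\sum\nolimits_iP_i,\qquad(N-\mu_i)P_i,\qquad P_ia(\xi)P_j\quad(i\ne j,\ |\xi|=1)
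\end{equation}
is nonzero at $\zeta_0$. Choose a vector $v$ outside its kernel at $\zeta_0$. Let $b$ be this matrix function applied to $v$, multiplied by a cutoff function supported near $\zeta_0$.

Let $\zeta$ and $G$ be as in the statement. The matrix $N=N(\zeta)$ induces a self-adjoint operator on the Euclidean space $(\R^m/\ker H(s),|\cdot|_{H(s)})$. The $P_i$ induce its spectral projections, some of which may be zero. The first two matrices in \eqref{eq:three} therefore map into $\ker H(s)$, and in these cases we are done.

In the third case we use that the induced projections are orthogonal. For $y\in\ker P_i$ and $e\in\operatorname{ran}P_i$, this gives $\partial_y\partial_eG\equiv0$, and hence $\partial_y\partial_e^2G\equiv0$. So $|e|_{H(s)}$ depends only on $P_is$. Since $P_jP_is=0$, part \ref{it:cone} yields
\[
|P_ia(\xi)P_jv|_{H(s)}=|P_ia(\xi)P_jv|_{H(P_is)}\le|a(\xi)P_jv|_{H(P_is)}\le C|P_jv|_{H(P_is)}=C|P_jv|_{H(0)} .
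\]
This proves the claim. \qed
\end{proof}

\begin{poo}
\emph{Step 1: Reduction to $f=0$ and to densities that are smooth in $s$.}
Call $(F,W)$ a \emph{barrier} if it has the following properties. The functional $V_F$ is Lipschitz on bounded sets, $W$ is of lower order, and $V_F(x)+W(x)\to\infty$ as $\|x\|_X\to\infty$. Moreover, there are a nondecreasing function $\varrho$ and constants $C_R$ such that
\begin{equation}\label{eq:barrier}
V_F(\phi_0(t,x,u))\le V_F(x)+C_R(1+\|u\|_\U)\,t
\end{equation}
whenever $\varrho(\|u\|_\U)\le\|\phi_0(\tau,x,u)\|_X\le R$ on $[0,t]$.

The given pair is a barrier with $\varrho=\alpha_1^{-1}\circ\chi$. Indeed,
\[
\limsup_{t\searrow0}t^{-1}\|\phi(t,x,u)-\phi_0(t,x,u)\|_X\le C\|x\|_X .
\]
In the stated range, the upper Dini derivative of $V_F+W$ along $\phi_0$ is therefore bounded by a constant depending only on $R$. Integrating this bound and using Definition~\ref{def:lower} gives \eqref{eq:barrier}.

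The flow $\phi_0$ is linear, and $\phi_0(t,v,v)=v$ for constants $v\in\R^m$. Hence the substitutions $x\mapsto-x$ and $x\mapsto x+v$, $|v|\le1$, turn barriers into barriers, with uniform constants. The same is true of averages of these substitutions. We may therefore mollify $F$ in $s$, make it even in $s$, and subtract $F(z,0)$. After this, $F(z,0)=0$ and
\[
\Lambda_k(z):=\|F(z,\cdot)\|_{C^k(B_k)}\in L^1(\Omega),\qquad k\in\N .
\]

For $x\in C^\infty(\bO,\R^m)$ put $\mathcal L(x)=\int_\Omega F_s(z,x)\cdot\A x\,dz$. If $x|_{\pO}=0$, then $T(t)x=x+t\A x+o(t)$ in $X$. So \eqref{eq:barrier} and the Lipschitz property of $V_F$ give
\begin{equation}\label{eq:static}
\mathcal L(x)\le C_R\qquad\text{if }x|_{\pO}=0\text{ and }\varrho(0)<\|x\|_X<R .
\end{equation}

\noindent
\emph{Step 2: Convexity.}
Fix $\eta\in C_c^\infty(\Omega)$, $s,v\in\R^m$ and $\xi\ne0$. Take $x\in C_c^\infty(\Omega,\R^m)$ with $x=s$ on the support of $\eta$ and $\|x\|_X>\varrho(0)$. Let $y_k=k^{-1/2}\eta v\cos(k\xi\cdot z)$. Then
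\begin{align*}
F_s(z,x+y_k)-F_s(z,x-y_k)&=2F_{ss}(z,s)y_k+O(k^{-1})&&\text{in }L^1,\\
\A y_k&=-k^2a(\xi)y_k+O(k^{1/2})&&\text{in }L^\infty .
\end{align*}
By the Riemann--Lebesgue lemma,
\[
k^{-1}\big(\mathcal L(x+y_k)+\mathcal L(x-y_k)\big)\to-\int_\Omega\eta^2F_{ss}(z,s)v\cdot a(\xi)v\,dz .
\]
The limit is nonpositive by \eqref{eq:static}. Hence $F_{ss}(z,s)\in\mathcal H$ for a.e.\ $z$ and all $s$. By Lemma~\ref{lem:algebra}\ref{it:cone}, $F$ is convex in $s$. Being even and zero at $s=0$, it is nonnegative.

\smallskip\noindent
\emph{Step 3: The density vanishes linearly at the boundary.}
Fix $v\in\R^m$ and $x\in C_c^\infty(\Omega,\R^m)$ with $\|x\|_X>\varrho(|v|)$. Put $v^t=v-T(t)v$. For the constant inputs $\pm v$ we have $\phi_0(t,x,\pm v)=T(t)x\pm v^t$, and $T(t)x=x+O(t)$. So \eqref{eq:barrier} gives, for small $t$,
\[
V_F(x+v^t)+V_F(x-v^t)-2V_F(x)\le Ct .
\]
The integrand on the left is nonnegative by convexity. Outside the support of $x$ it equals $2F(z,v^t)$. Taking $t=(2C_0\delta)^2$, with $C_0$ from \eqref{eq:gauss}, we obtain for small $\delta$
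\[
\int_{\{d<\delta\}}F(z,v^t(z))\,dz\le C\delta^2 .
\]
By \eqref{eq:gauss}, for $d(z)<\delta$ the linear map $v\mapsto v^t(z)$ is within distance $\frac12$ of the identity. The ball $B_k$ is thus contained in the convex hull of the images of the $2m$ vectors $\pm2km\,e_i$, where $e_i$ are the standard basis vectors. By convexity, $\int_{\{d<\delta\}}\sup_{B_k}F(z,\cdot)\,dz\le C_k\delta^2$.

We now mollify once more in $s$. The new pair is again a barrier, so \eqref{eq:static} holds with a new $\varrho$. It still satisfies $F_{ss}\in\mathcal H$, and in addition
\begin{equation}\label{eq:decay}
\int_{\{d<\delta\}}\Lambda_k\,dz\le C_k\delta^2,\qquad k\in\N,\ \delta>0 .
\end{equation}

\noindent
\emph{Step 4: The boundary density.}
Write points near the boundary as $z=\zeta+\rho\nu(\zeta)$, with $\zeta\in\pO$ and $\rho=d(z)$. For small $\eps>0$ define
\[
G^\eps(\zeta,s)=\frac1{|\ln\eps|}\int_{\eps^2}^\eps F(\zeta+\rho\nu,s)\,\frac{d\rho}{\rho^2}.
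\]
By \eqref{eq:decay},
\begin{equation}\label{eq:dyadic}
\int_{\pO}\int_\delta^{2\delta}\Lambda_k(\zeta+\rho\nu)\,\frac{d\rho}{\rho^2}\,dS\le C_k .
\end{equation}
Hence $(G^\eps)$ is bounded in $L^1(\pO,W^{k,2}(B_k))$ for every $k$. Along a sequence $\eps\to0$, and for all $k$ at once, $G^\eps dS$ converges weakly$^*$ to a $W^{k,2}(B_k)$-valued measure of bounded variation.

Let $\mu$ be a finite positive measure on $\pO$ with respect to which all these limits are absolutely continuous. Hilbert spaces have the Radon--Nikod\'ym property, so the limits have the form $G\,d\mu$. By Sobolev embedding, $G(\zeta,\cdot)\in C^\infty(\R^m)$ for $\mu$-a.e.\ $\zeta$, and $\|G(\zeta,\cdot)\|_{C^k(B_k)}$ is $\mu$-integrable for all $k$. Also,
\begin{equation}\label{eq:weak}
\int_{\pO}\partial_s^\alpha G^\eps(\zeta,y(\zeta))\,\eta(\zeta)\,dS\to\int_{\pO}\partial_s^\alpha G(\zeta,y(\zeta))\,\eta(\zeta)\,d\mu
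\end{equation}
for all continuous $y,\eta$ and all multi-indices $\alpha$. In particular, $H(\zeta,s):=G_{ss}(\zeta,s)\in\mathcal H$ for $\mu$-a.e.\ $\zeta$ and all $s$.

We claim the following. Let $x\in C^\infty(\bO,\R^m)$ with $\varrho(0)<\|x\|_X<R$. Let $Y\in C_c^\infty(\pO\times[0,\infty),\R^m)$ with $Y(\cdot,0)=-x|_{\pO}$. Then
\begin{equation}\label{eq:layer}
\mathcal L(x)+\int_{\pO}\int_0^\infty r\,G_s\big(\zeta,x(\zeta)+Y\big)\cdot NY_{rr}\,dr\,d\mu\le C_R .
\end{equation}

To prove this, put $x^\delta(z)=x(z)+Y(\zeta,\rho/\delta)$. For small $\delta$, \eqref{eq:static} applies to $x^\delta$. The function $x^\delta$ differs from $x$ only in a layer $\{d\le C\delta\}$. In that layer,
\[
\A x^\delta=\delta^{-2}NY_{rr}+O(\delta^{-1}),\qquad x(z)=x(\zeta)+O(\delta),\qquad dz=(1+O(\delta))\,d\rho\,dS .
\]
For a suitable $k$, each error term contributes at most $C\delta^{-1}\int_{\{d\le C\delta\}}\Lambda_k\,dz=O(\delta)$ to $\mathcal L(x^\delta)$. Therefore
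\[
C_R\ge\mathcal L(x^\delta)=\mathcal L(x)+\int_{\pO}\int_0^\infty\delta^{-1}F_s\big(\zeta+\delta r\nu,\,x(\zeta)+Y\big)\cdot NY_{rr}\,dr\,dS+O(\delta).
\]
Average over $\delta\in(\eps^2,\eps)$ with the probability measure $d\delta/(\delta|\ln\eps|)$. The factor $\delta^{-1}F_s$ becomes
\[
\frac r{|\ln\eps|}\int_{r\eps^2}^{r\eps}F_s(\zeta+\rho\nu,\cdot)\,\frac{d\rho}{\rho^2}.
\]
By \eqref{eq:dyadic}, this differs from $rG^\eps_s$ by $O\big(r(1+|\ln r|)/|\ln\eps|\big)$ in $L^1(\pO,C(\overline{B_k}))$. Now \eqref{eq:weak} and dominated convergence in $r$ give \eqref{eq:layer}.

\smallskip\noindent
\emph{Step 5: The matrix $HN$ is symmetric.}
Fix $x\in C_c^\infty(\Omega,\R^m)$ and $R$ with $\varrho(0)<\|x\|_X<R$. For $\Gamma=\Gamma(\zeta,\tau)\in C_c^\infty(\pO\times\R,\R^m)$, apply \eqref{eq:layer} with $Y(\zeta,r)=\Gamma(\zeta,\eps\ln r)$. After the substitution $\tau=\eps\ln r$, the double integral equals
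\[
\int_{\pO}\int_\R G_s(\zeta,\Gamma)\cdot N(\eps\Gamma_{\tau\tau}-\Gamma_\tau)\,d\tau\,d\mu .
\]
Letting $\eps\to0$, we see that
\[
J(\Gamma):=\int_{\pO}\int_\R G_s(\zeta,\Gamma)\cdot N\Gamma_\tau\,d\tau\,d\mu\ge\mathcal L(x)-C_R\qquad\text{for every }\Gamma .
\]
Reversing $\tau$ changes the sign of $J$. Replacing $\Gamma$ by the sum of $k$ disjointly supported translates multiplies $J$ by $k$. Hence $J\equiv0$. Its first variation in a direction $\Gamma'$ gives, after an integration by parts,
\[
\int_{\pO}\int_\R\Gamma'\cdot\big(H(\zeta,\Gamma)N-N^\top H(\zeta,\Gamma)\big)\Gamma_\tau\,d\tau\,d\mu=0 .
\]
Thus $(HN-N^\top H)\Gamma_\tau=0$ for $\mu$-a.e.\ $\zeta$ and, by continuity, for all $\tau$. Take countably many $\Gamma$, independent of $\zeta$, such that the pairs $(\Gamma(0),\Gamma_\tau(0))$ are dense in $\R^{2m}$. It follows that $H(\zeta,s)N(\zeta)$ is symmetric for $\mu$-a.e.\ $\zeta$ and all $s$.

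\smallskip\noindent
\emph{Step 6: A quadratic bound on the boundary flux.}
Suppose that $\A$ does not decouple, and let $b$ be as in Lemma~\ref{lem:algebra}\ref{it:b}. By both parts of that lemma, for $\mu$-a.e.\ $\zeta$ and all $s$,
\[
|H(\zeta,s)b\cdot Nb|\le|b|_{H(\zeta,s)}|Nb|_{H(\zeta,s)}\le C\|H(\zeta,0)\| .
\]
Integrating along the line $\R b$ gives $|G_s(\zeta,\sigma b)\cdot Nb|\le C(1+|\sigma|)\|G(\zeta,\cdot)\|_{C^2(B_2)}$ for $\sigma\in\R$.

Fix $\theta\in C_c^\infty([0,\infty))$ with $\theta(0)=1$. Apply \eqref{eq:layer} with $Y=-\lambda\theta(r)b(\zeta)$, $\lambda\in\R$. For smooth $x$ we obtain
\begin{equation}\label{eq:flux}
\mathcal L(x)\le C'_R(1+\lambda^2)\qquad\text{if }x|_{\pO}=\lambda b\text{ and }\varrho(0)<\|x\|_X<R .
\end{equation}

\noindent
\emph{Step 7: Contradiction.}
Put $V=V_F+W$ and $R_1=\varrho(0)+1$. Choose $R_2>R_1$ with
\[
\inf_{\|x\|_X=R_2}V(x)\ge1+\sup_{\|x\|_X=R_1}V(x).
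\]
Fix $\beta\in(1/q,1)$ and a nonzero $\vartheta\in C_c^\infty((0,1))$ with $0\le\vartheta\le1$. For small $\delta>0$ let
\[
u(t)=\delta^{-\beta}\vartheta(t/\delta^2)\,b,\qquad x(t)=\phi_0(t,0,u).
\]
This solution is smooth, and $\frac d{dt}V_F(x(t))=\mathcal L(x(t))$. Consider a subinterval of $[0,\delta^2]$ on which $R_1\le\|x(t)\|_X\le R_2$. By \eqref{eq:flux} and Definition~\ref{def:lower}, $V$ increases there by at most $C\delta^{2-2\beta}$. This is less than $1$ for small $\delta$. Hence $\|x(t)\|_X<R_2$ on $[0,\delta^2]$.

Now test the equation with $\psi(z)=\rho\,\theta(\rho/\delta)N(\zeta)b(\zeta)$. On $\pO$ we have $\psi=0$ and $\partial_\nu\psi=Nb$. Also $\|\psi\|_{L^{q'}}\le C\delta^{2-1/q}$ and $\|\A^*\psi\|_{L^{q'}}\le C\delta^{-1/q}$. By \eqref{eq:green},
\[
\delta^{2-\beta}\int_0^1\vartheta\,d\tau\int_{\pO}|Nb|^2\,dS=\int_\Omega x(\delta^2)\cdot\psi\,dz-\int_0^{\delta^2}\!\!\int_\Omega x(t)\cdot\A^*\psi\,dz\,dt\le C\delta^{2-1/q}.
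\]
Since $\beta>1/q$ and $Nb\not\equiv0$, this fails for small $\delta$. \qed
\end{poo}

\begin{remark}
Step~7, with any smooth $b\not\equiv0$ and with $1/q<\beta<2/p$, also shows that no coercive $V$ satisfies \eqref{eq:diss} for $\Sigma_0$ with $\sigma(r)=r^p$ and $p<2q$. So the number $2q$ in Theorem~\ref{thm:converse} cannot be lowered.
\end{remark}

\begin{remark}[Historical remarks]
The symmetry found in Step~5 is the condition for $G$ to be an entropy of the first-order system $y_t+Ny_\rho=0$ \cite{FL71}. Factorizations of diffusion matrices by entropy Hessians, and their relation to diagonalizability, are studied in \cite{CJ21}. Theorem~\ref{thm:obstruction} resembles the results of Kresin and Maz'ya \cite{KM12}, in which a maximum modulus principle forces the principal part to be scalar. The obstruction here is caused by the input alone. For $u=0$ and $f=0$, the integral $\int_\Omega|x|^2\,dz$ is a coercive Lyapunov function on $L^2$ for every strongly elliptic $\A$.
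\end{remark}

\section{Converse ISS Lyapunov theorems for linear systems}\label{sec:linear}

For linear systems, Theorems~\ref{thm:converse} and~\ref{thm:obstruction} lead to an exact criterion.

\begin{theorem}\label{thm:linear}
\begin{enumerate}
\item\label{it:pure} Let $1<q<\infty$. The system $\Sigma_0$ has a coercive ISS Lyapunov function that is an integral functional, Lipschitz on bounded sets, if and only if $\A$ decouples.
\item\label{it:K} Let $q=2$ and $f(z,s)=K(z)s$ with an arbitrary smooth matrix function $K$. Suppose that $\Sigma_f$ is ISS. Then $\Sigma_f$ has a coercive ISS Lyapunov function $V_F+W$ as in Theorem~\ref{thm:obstruction} if and only if $\A$ decouples. In that case $W$ can be taken quadratic, and $F$ smooth and convex in $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, necessity is Theorem~\ref{thm:obstruction}. Suppose that $\A$ decouples, and fix $p>2q$. In the variables $\Theta^{-1}x$, the system $\Sigma_0$ satisfies Assumption~\ref{as:coop} and has no nonzero equilibrium. Theorem~\ref{thm:converse} gives a density $F$, which after rescaling satisfies \eqref{eq:energy} with $f=0$ in the original variables. This proves \ref{it:pure}.

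In \ref{it:K}, the semigroup $T_K$ generated by $A+K$ is analytic, and it is exponentially stable by ISS. It satisfies \eqref{eq:kernel}, with the same proof. Put
\[
P=\int_0^\infty T_K(\tau)^*T_K(\tau)\,d\tau,\qquad W(x)=\langle Px,x\rangle .
\]
By \eqref{eq:kernel}, the operator $PB:=\int_0^\infty T_K(\tau)^*T_K(\tau)B\,d\tau$ is bounded from $L^2(\pO)$ to $X$. For a smooth solution of $\dot x=(A+K)x+Bu+y$ we have $\partial_tT_K(\tau)x=\partial_\tau T_K(\tau)x+T_K(\tau)(Bu+y)$. Hence
\[
\tfrac d{dt}W(x)=-\|x\|_X^2+2\langle PBu+Py,x\rangle .
\]
Take first $y=-Kx$, which corresponds to $\Sigma_0$. The integrated identity extends to all data as in Lemma~\ref{lem:approx}, and it shows that $W$ is of lower order.

Next take $y=0$. Along smooth solutions of $\Sigma_f$ we get $\dot W\le-\frac12\|x\|_X^2+C\int_{\pO}|u|^2\,dS$. Convexity and $0\le F\le C|s|^2$ imply $|F_s|\le C|s|$. So \eqref{eq:energy} gives $\dot V_F\le C\|x\|_X^2+\int_{\pO}|u|^p\,dS$. For small $\eps>0$, the function $V=\eps V_F+W$ is coercive, is bounded by $C\|x\|_X^2$, and satisfies
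\[
\dot V\le-\tfrac14\|x\|_X^2+C\int_{\pO}\big(|u|^2+|u|^p\big)\,dS .
\]
Lemma~\ref{lem:approx} completes the proof. \qed
\end{proof}

\begin{example}
The following operators do not decouple:
\begin{itemize}
\item the Ginzburg--Landau operator $(1+\mathrm i\eps)\Delta$ on $\mathbb C=\R^2$, for $\eps\ne0$;
\item the cross-diffusion operator $\left(\begin{smallmatrix}1&\eps\\0&1\end{smallmatrix}\right)\Delta$, for $0<|\eps|<2$;
\item the Lam\'e operator $\Delta+\eps\nabla\operatorname{div}$, for $\eps>0$ and $m=n\ge2$.
\end{itemize}
In each case $\Sigma_0$ is ISS by \eqref{eq:kernel}. By \cite{BM26}, it has a coercive ISS Lyapunov function that is Lipschitz on bounded sets. By Theorem~\ref{thm:obstruction}, no such function is an integral functional, even up to a lower-order term.
\end{example}

For these systems the idea behind \eqref{eq:heatV} still works if we integrate over the time scales of the semigroup instead of over $\Omega$. The resulting formula modifies the square-function construction of \cite{MS26}. In the next statement, $A$, $B$ and $T$ are abstract, and $\phi$ is the flow of $\dot x=Ax+Bu$.

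\begin{proposition}\label{prop:forms}
Let $A$ generate an exponentially stable analytic semigroup $T$ on a Hilbert space $X$, and let $T$ be similar to a contraction semigroup. Let $U$ be a Banach space and $X_{-1}$ the extrapolation space of $A$. Let $B\in L(U,X_{-1})$ satisfy $\|T(\tau)B\|\le C\tau^{-\theta}$ for $0<\tau\le1$, where $0\le\theta<1$. Choose $p$ and $\gamma$ with $\max\{1,\theta p\}<\gamma<p-1$. For all small $\kappa>0$,
\[
V(x)=\int_0^\infty e^{\kappa\tau}\min\big\{\tau\|AT(\tau)x\|^2,\ \tau^\gamma\|AT(\tau)x\|^p\big\}\,d\tau
\]
is coercive and Lipschitz on bounded sets, and
\[
V(\phi(t,x,u))\le e^{-\kappa t}V(x)+C\int_0^te^{-\kappa(t-s)}\|u(s)\|_U^p\,ds .
\]
\end{proposition}

\begin{proof}
Choose $\kappa$ so small that $\|AT(\tau)\|\le C\tau^{-1}e^{-\kappa\tau}$ and $\beta(\tau):=\|AT(\tau)B\|\le C\tau^{-1-\theta}e^{-\kappa\tau}$. Let $\Psi(\tau,r)=e^{\kappa\tau}\min\{\tau r^2,\tau^\gamma r^p\}$. Both branches of $\Psi$ satisfy
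\begin{equation}\label{eq:Psi}
\Psi_\tau\ge(\kappa+1/\tau)\Psi,\qquad0\le\Psi_r\le p\Psi/r .
\end{equation}

Under our assumptions, $\int_0^\infty\tau\|AT(\tau)x\|^2\,d\tau$ is equivalent to $\|x\|^2$; this is McIntosh's square function estimate \cite[Ch.~7]{Haa06}. It gives $V(x)\le C\|x\|^2$. Together with $\Psi_r\le pe^{\kappa\tau}\tau r$, it also gives the Lipschitz property. On the set where the second branch is smaller, apply H\"older's inequality as in Proposition~\ref{prop:heat}. The resulting weight $\tau^{(p-2\gamma)/(p-2)}e^{-2\kappa\tau/(p-2)}$ is integrable because $\gamma<p-1$. Hence $\|x\|^2\le C(V(x)+V(x)^{2/p})$.

Fix $t'>t$. For $s\in[0,t]$ put $\tau=t'-s$. The function $s\mapsto AT(\tau)\phi(s,x,u)$ is Lipschitz with derivative $AT(\tau)Bu(s)$. Let $r(s)$ be its norm and $k(s)=\Psi(\tau,r(s))$. Where $r=0$ we have $k=k'=0$. Elsewhere \eqref{eq:Psi} gives, almost everywhere,
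\[
k'\le-\kappa k+\Psi(\tau,r)\Big(\frac{p\beta(\tau)\|u(s)\|_U}r-\frac1\tau\Big).
\]
The last term is positive only if $r<p\tau\beta(\tau)\|u(s)\|_U$. In that case it is at most
\[
p^pe^{\kappa\tau}\tau^{\gamma+p-1}\beta(\tau)^p\|u(s)\|_U^p\le C\tau^{\gamma-1-\theta p}e^{-(p-1)\kappa\tau}\|u(s)\|_U^p .
\]
The coefficient is integrable over $\tau\in(0,\infty)$ because $\gamma>\theta p$. Integrate the differential inequality over $s\in[0,t]$, and then over $t'\in(t,\infty)$. The integral of $k(t)$ is $V(\phi(t,x,u))$, and that of $k(0)$ is at most $V(x)$. \qed
\end{proof}

Proposition~\ref{prop:forms} applies to every linear ISS system $\Sigma_f$ on $L^2$, with generator $A+K$ and, for example, $\theta=\frac34$, $p=6$ and $\gamma=\frac{19}4$. Indeed, $T_K$ is contractive for the equivalent norm $(\langle Px,x\rangle+\eps\|x\|_X^2)^{1/2}$ when $\eps>0$ is small.

\section{Discussion and conclusion}

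Dirichlet inputs can be handled by a coercive integral functional and integration by parts, provided the weight in the density depends on the amplitude of the state. Under Assumption~\ref{as:coop} this method is complete: ISS holds exactly when the inequality \eqref{eq:energy}, which does not involve the flow, has a coercive solution. For linear ISS systems on $L^2$, and with a lower-order term allowed, the method works exactly when the principal part decouples. Otherwise the leading part of any coercive ISS Lyapunov function that is Lipschitz on bounded sets must be nonlocal, and Proposition~\ref{prop:forms} provides one.

Several questions are not settled here. We do not know whether decoupling is sufficient, with a lower-order term allowed, for nonlinear ISS systems that are not cooperative. We have not determined how far dissipativity at infinity can be weakened in Theorem~\ref{thm:converse}. Finally, the obstruction is derived from the behavior of the density near the boundary. For variable coefficients one may therefore expect a criterion that involves the boundary values of the symbol.

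\end{document}
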